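# Forward–Backward Weight Balancing at a Nearly Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The function computed by a ReLU network is unchanged when the weights entering and leaving a hidden unit are rescaled by reciprocal factors. Saul (2023) proved, without a rate, that certain parameter-free multiplicative updates converge monotonically to the equivalent network of least $\ell_{p,q}$-norm. We strengthen this theorem in two ways. First, we give new parameter-free updates, also of linear cost, each of which multiplies the excess of $\|\mathbf W\|_{p,q}^q$ over its minimum by at most $1-1/\kappa$. Here $\kappa=1+(L-1)\max(1,p/q)$, and $L$ is the depth. The bound holds for every acyclic architecture, every width, and all initial weights. In the worst case, the earlier updates need $\Omega(L)$ times as many iterations. Second, we show that for fixed $p$ and $q$ the cost of halving the excess is optimal up to a logarithmic factor: every algorithm based on forward and backward passes needs $\Omega(L/\log L)$ of them on some network. Close to the minimizer the answer changes, and $\Theta(\sqrt L\log(1/\epsilon))$ passes are necessary and sufficient to shrink the excess by a factor $\epsilon$.

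## 1 Introduction

Networks with homogeneous activation functions have a continuous symmetry at every hidden unit. The symmetry preserves what a network computes, but it affects how the network is regularized and how it learns (Neyshabur et al., 2015a; Stock et al., 2019). One way to remove this freedom, or *fix the gauge*, is to choose the equivalent weight matrix that minimizes

$$\|\mathbf W\|_{p,q}=\Big(\sum_i\Big(\sum_j|W_{ij}|^p\Big)^{q/p}\Big)^{1/q},\tag{1}$$

where $W_{ij}$ is the weight from unit $j$ to unit $i$. The main theorem of Saul (2023, Theorem 2.1) shows that closed-form multiplicative updates solve this problem for all finite $p,q\ge1$. They decrease the norm monotonically, need no learning rate, and converge to a global minimizer. The theorem leaves open how quickly the problem can be solved.

### 1.1 Inspiration from random paths

Saul's updates compare each unit with its neighbors, so an imbalance spreads by diffusion. On a chain of depth $L$, this takes on the order of $L^2$ iterations. We instead compare each unit with the outputs that it influences. The influence is measured by a random path from an output to an input, and one backward pass computes it for all units. A forward pass then assigns each unit its new norm.

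Our first contribution is to prove that these updates contract the excess of the objective by $1-1/\kappa$ at every step (Theorem 2.1), where

$$\boxed{\kappa=1+(L-1)\max(1,p/q).}\tag{2}$$

In particular, $\kappa=L$ whenever $q\ge p$. With a suitable initialization, the number of operations is independent of the weights, and the guarantee extends to the max-norm $q=\infty$ (Corollary 2.6).

### 1.2 From rates to limits

It is natural to hope that momentum would replace $\kappa$ by $\sqrt\kappa$. Our second contribution is to determine when it can. For fixed $p$ and $q$, no algorithm based on forward and backward passes can always halve the excess in $o(\kappa/\log\kappa)$ passes, even with unlimited memory and message length (Theorem 3.2). From nearly balanced weights, however, the square-root rate is attainable and optimal (Theorem 3.4).

Section 2 presents the updates, relates them to earlier work, and proves their rate. Section 3 treats lower bounds and acceleration. Section 4 discusses what remains open.

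## 2 Fast minimum-norm gauge fixing

Sections 2.1 and 2.2 give the notation, the algorithm, and the main theorem. Section 2.3 identifies the fixed points, and section 2.4 compares the method with previous ones. Section 2.5 proves the theorem, and section 2.6 shows that the gain over Saul's updates is real.

### 2.1 Preliminaries

A network is a directed acyclic graph with $n$ units and $m$ edges, where $j\to i$ is an edge if $W_{ij}\neq0$. The inputs $\mathcal I$ have no incoming edges, the outputs $\mathcal O$ have no outgoing edges, and the other units $\mathcal H$ are hidden. Every unit is assumed to lie on a path from an input to an output. The depth $L\geq2$ is the largest number of edges on a path.

A rescaling is a positive vector $\mathbf a$ with $a_i=1$ for $i\notin\mathcal H$. It acts on weights and biases by

$$W_{ij}\leftarrow W_{ij}\,a_i/a_j,\qquad b_i\leftarrow a_ib_i.\tag{3}$$

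Unless stated otherwise, $1\le p,q<\infty$. Following Saul (2023), we define at each non-input unit

$$\rho_i=\Big(\sum_j|W_{ij}|^p\Big)^{q/p},\qquad \pi_{ij}=\frac{|W_{ij}|^p}{\sum_k|W_{ik}|^p}.\tag{4}$$

The objective is $\Phi(\mathbf W)=\|\mathbf W\|_{p,q}^q=\sum_i\rho_i$. By Saul's theorem, it attains its minimum $\Phi^*$ over all rescalings at some matrix $\mathbf W^*$. We call $\Delta(\mathbf W)=\Phi(\mathbf W)-\Phi^*$ the *excess*. Stars and primes mark quantities belonging to $\mathbf W^*$ and $\mathbf W'$, and $\rho^*_{\min}=\min_{i\in\mathcal H}\rho_i^*$. We also abbreviate

$$r=\frac pq,\qquad R=\max(1,r),\qquad h=L-1,\qquad \eta=\frac1\kappa,\qquad\theta=\frac1{Rh}=\frac{\eta}{1-\eta}.$$

Logarithms are natural. In operation counts, real arithmetic and powers have unit cost.

### 2.2 Multiplicative updates

Each iteration of the following procedure takes $O(m)$ operations.

**Algorithm 1 (Forward–backward balancing).** Repeat:

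1. Compute $\rho_i$ and $\pi_{ij}$ from eq. (4).
2. *Backward pass.* Set $f_o=\rho_o$ at the outputs. At the hidden units, in reverse topological order, set $f_j=\sum_i f_i\pi_{ij}$.
3. *Forward pass.* Set $a_i=1$ for $i\notin\mathcal H$. At the hidden units, in topological order, set
$$a_i=\Big(\frac{f_i}{\rho_i}\Big)^{\frac1{q\kappa}}\Big(\sum_j\pi_{ij}a_j^{-p}\Big)^{-\frac1p}.\tag{5}$$
4. Rescale the weights and biases by eq. (3).

**Theorem 2.1 (Global Linear Convergence).** *The minimizer $\mathbf W^*$ is unique. From any $\mathbf W_0$, the iterates $\mathbf W_t$ of Algorithm 1 have the following properties.*

*(a) At every step,*
$$\Delta(\mathbf W_{t+1})\le(1-1/\kappa)\,\Delta(\mathbf W_t).$$

*(b) The iterates converge to $\mathbf W^*$. Once $\Delta(\mathbf W_t)\le\rho^*_{\min}/3$, every edge satisfies*
$$\Big|\log\frac{(\mathbf W_t)_{ij}}{W^*_{ij}}\Big|\le\frac{2L}{q}\sqrt{3\Delta(\mathbf W_t)/\rho^*_{\min}}.$$

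*(c) Let $d=\log(\|\mathbf W_0\|_{p,q}/\|\mathbf W^*\|_{p,q})$ and $0<\epsilon<d$. Then*
$$\|\mathbf W_t\|_{p,q}\le e^\epsilon\|\mathbf W^*\|_{p,q}\qquad\text{for all } t\ge3\kappa\log(4Ld/\epsilon).$$

Parts (a) and (b) contain the monotonicity and convergence asserted by Saul's theorem. Part (c) depends only doubly logarithmically on the initial ratio of norms, and it does not deteriorate as $q\to\infty$. Before proving the theorem, we explain what the two passes compute.

### 2.3 Analysis of fixed points

Start at a unit $i$ and walk toward the inputs with transition probabilities $\pi$. Let $\gamma$ be the set of hidden units visited, including $i$ if it is hidden, so that $|\gamma|\le h$. We write $\Pr_i$ and $\mathbb E_i$ for the law of this walk and its expectation. The walk never revisits a unit, so the backward pass computes

$$f_i=\sum_{o\in\mathcal O}\rho_o\Pr\nolimits_o(i\in\gamma)>0\qquad(i\in\mathcal H).\tag{6}$$

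**Lemma 2.2 (Path Representation).** *For each $\mathbf v\in\mathbb R^{\mathcal H}$, exactly one rescaling $\mathbf a$ takes $\mathbf W$ to a matrix $\mathbf W'$ with $\rho_i'=\rho_ie^{v_i}$ for all $i\in\mathcal H$. With $v(\gamma)=\sum_{k\in\gamma}v_k$, it satisfies*

$$a_i^{-p}=\mathbb E_ie^{-rv(\gamma)}\quad(i\in\mathcal H),\qquad \rho_o'=\rho_o\big(\mathbb E_oe^{-rv(\gamma)}\big)^{1/r}\quad(o\in\mathcal O).\tag{7}$$

*Proof.* By eqs. (3–4), every rescaling satisfies

$$(\rho_i'/\rho_i)^r=a_i^p\sum_j\pi_{ij}a_j^{-p}\tag{8}$$

at each non-input unit. The requirement at a hidden unit is therefore $a_i^{-p}=e^{-rv_i}\sum_j\pi_{ij}a_j^{-p}$. This determines $\mathbf a$ in topological order, and unrolling it gives the first identity. The second is eq. (8) with $a_o=1$. □

Comparing eqs. (5) and (8), we see that an update replaces each hidden $\rho_i$ by

$$\rho_i^+=\rho_i^{1-\eta}f_i^{\eta}.\tag{9}$$

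The lemma also expresses the objective in the coordinates $\mathbf v$:

$$\Phi(\mathbf W')=\sum_{i\in\mathcal H}\rho_ie^{v_i}+\sum_{o\in\mathcal O}\rho_o\big(\mathbb E_oe^{-rv(\gamma)}\big)^{1/r}.\tag{10}$$

By eq. (6), its gradient at $\mathbf v=\mathbf 0$ has entries $\rho_i-f_i$. Replacing the base point $\mathbf W$ by an equivalent matrix merely translates these coordinates.

**Lemma 2.3 (Fixed Points).** *The minimizer is unique, and it is the only fixed point among the rescalings of $\mathbf W_0$. It satisfies $f_i^*=\rho_i^*$ for all $i\in\mathcal H$. Moreover, if $\Delta(\mathbf W)\le\rho^*_{\min}/3$, then*

$$\max_{i\in\mathcal H}|\log(\rho_i/\rho_i^*)|\le\sqrt{3\Delta(\mathbf W)/\rho^*_{\min}}.\tag{11}$$

*Proof.* By eq. (9) and Lemma 2.2, a matrix is fixed exactly when $f_i=\rho_i$ at all hidden units. This holds at any minimizer, since the gradient vanishes there.

Conversely, suppose it holds at $\mathbf W$. Jensen's inequality gives

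$$\big(\mathbb E_oe^{-rv(\gamma)}\big)^{1/r}\ge e^{-\mathbb E_ov(\gamma)}\ge1-\mathbb E_ov(\gamma).$$

Substituting into eq. (10) and using eq. (6), we obtain

$$\Phi(\mathbf W')-\Phi(\mathbf W)\ge\sum_{i\in\mathcal H}\rho_i\,(e^{v_i}-1-v_i).$$

Hence $\mathbf W$ is the unique minimizer. Eq. (11) follows from the same inequality, because $e^v-1-v$ is at least $v^2/3$ for $v\ge-1$ and exceeds $1/3$ for $v<-1$. □

### 2.4 Relation to previous work

Convergence of rescaling schemes has been proved for layered networks with $p=q$ (Stock et al., 2019), for general $p$ and $q$ (Saul, 2023), and for stochastic orders of balancing (Baldi et al., 2024). Leroy et al. (2026) treat arbitrary prescribed $\ell_2$-imbalances on acyclic graphs. All these schemes compare the weights on the two sides of a unit. We know of no earlier bound for this problem like Theorem 2.1(a).

Several ingredients of our method have precedents. The padded arithmetic–geometric mean inequality used below is the device behind generalized iterative scaling (Darroch & Ratcliff, 1972). Eq. (9) has the form of a multiplicative gradient step, which is closely related to mirror descent under relative smoothness (Bauschke et al., 2017). The nearest general analysis is that of Chu & Li (2026), who prove linear rates for such steps on log-homogeneous objectives. Eq. (10) is not log-homogeneous, and when paths have different lengths its output term is not homogeneous either. Our proof is direct and gives a contraction at each step. Finally, the gain from $L^2$ to $L$ has a linear analogue in modified incomplete factorization (Dupont et al., 1968).

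When $p=q$, merging all inputs and outputs turns the problem into matrix balancing. Altschuler & Parrilo (2023) give near-linear bounds for Osborne's iteration that are polynomial in $1/\epsilon$. Cohen et al. (2017) obtain time $\tilde O(m\log K\log^2(1/\epsilon))$, where $K$ is the ratio of the extreme optimal factors. Both bounds depend on the weights, whereas Corollary 2.6 below does not.

For very deep networks, however, such solvers can be faster than ours, as can almost-linear algorithms for convex flows (Chen et al., 2022). The next proposition transfers any solver for $p=q$ to all $p$ and $q$, with an overhead independent of the depth. Its upper bounds on $\Phi$ are intermediate steps in Saul's proof. What we add is the contraction.

**Proposition 2.4 (Reduction to Matrix Balancing).** *Let $s=\max(p,q)$, $\tau=\min(p,q)/s$, and $Q(\mathbf a)=\sum_{ij}\rho_i\pi_{ij}(a_i/a_j)^s$. If a rescaling $\mathbf a$ satisfies $Q(\mathbf a)\le\min Q+\epsilon$, then the rescaled matrix satisfies $\Delta(\mathbf W')\le(1-\tau)\Delta(\mathbf W)+\epsilon$.*

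*Proof.* Let $\mathbf a^*$ take $\mathbf W$ to $\mathbf W^*$, and put $\hat a_i=(a_i^*)^\tau$.

If $p\le q$, then $\Phi(\mathbf W')\le Q(\mathbf a)$ by eq. (8) and Jensen's inequality. Eq. (8) also gives
$$Q(\hat{\mathbf a})=\sum_i\rho_i^{1-\tau}(\rho_i^*)^\tau\le(1-\tau)\Phi(\mathbf W)+\tau\Phi^*.$$

If $p\ge q$, the inequality $x^\tau\le1-\tau+\tau x$ gives $\Phi(\mathbf W')\le(1-\tau)\Phi(\mathbf W)+\tau Q(\mathbf a)$. In this case Jensen's inequality gives $Q(\hat{\mathbf a})\le\Phi^*$.

In both cases the claim follows from $Q(\mathbf a)\le Q(\hat{\mathbf a})+\epsilon$. □

### 2.5 Proof of convergence

We track the hidden and output parts of the objective separately. Let

$$Y=\sum_{i\in\mathcal H}\rho_i,\qquad Z=\sum_{o\in\mathcal O}\rho_o,\qquad S=\sum_{i\in\mathcal H}f_i.$$

Then $\Phi=Y+Z$, and $S\le hZ$ by eq. (6). The key lemma compares one update with the minimizer.

**Lemma 2.5 (One-Step Comparison).** *After one update,*

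$$Y^+\le S^\eta\,Y^{1-\eta},\qquad Z^+\le(Z^*)^\eta\big(Z+\theta(Y^*-S)\big)^{1-\eta}.\tag{12}$$

*Proof.* The first bound follows from eq. (9) and Hölder's inequality.

For the second, fix an output $o$. For a positive function $U$ of the walk and any $\alpha>0$, write $\|U\|_{\alpha,o}=(\mathbb E_oU^\alpha)^{1/\alpha}$. Define

$$X=\prod_{i\in\gamma}\frac{\rho_i}{\rho_i^*},\qquad T=\prod_{i\in\gamma}\Big(\frac{\rho_i^*}{f_i}\Big)^\theta.$$

Since $(1-\eta)\theta=\eta$, eq. (9) gives $\prod_{i\in\gamma}\rho_i/\rho_i^+=X^\eta T^{1-\eta}$. Lemma 2.2 gives $\rho_o^*=\rho_o\|X\|_{r,o}$. Using that lemma again, and then Hölder's inequality for $X^r$ and $T^r$, we find

$$\rho_o^+=\rho_o\|X^\eta T^{1-\eta}\|_{r,o}\le(\rho_o^*)^\eta\big(\rho_o\|T\|_{r,o}\big)^{1-\eta}.\tag{13}$$

Now $T^R$ is the geometric mean of $h$ numbers: the ratios $\rho_i^*/f_i$ for $i\in\gamma$, padded with ones. Therefore

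$$T^R\le1+\frac1h\sum_{i\in\gamma}\Big(\frac{\rho_i^*}{f_i}-1\Big).$$

Power means increase with their exponent, and $x^{1/R}\le1+(x-1)/R$ because $R\ge1$. It follows that

$$\|T\|_{r,o}\le\|T\|_{R,o}\le1+\theta\sum_{i\in\mathcal H}\Pr\nolimits_o(i\in\gamma)\Big(\frac{\rho_i^*}{f_i}-1\Big).$$

Multiply by $\rho_o$ and sum over the outputs. By eq. (6),

$$\sum_o\rho_o\|T\|_{r,o}\le Z+\theta\sum_{i\in\mathcal H}(\rho_i^*-f_i)=Z+\theta(Y^*-S).$$

In particular, the right side is positive. Summing eq. (13) over $o$ and applying Hölder's inequality completes the proof. □

*Proof of Theorem 2.1.* Uniqueness was shown in Lemma 2.3.

**Part (a).** Apply $x^\eta y^{1-\eta}\le\eta x+(1-\eta)y$ to both bounds in eq. (12). The terms in $S$ cancel:

$$\begin{aligned}\Phi^+&\le\eta S+(1-\eta)Y+\eta Z^*+(1-\eta)Z+\eta(Y^*-S)\\&=(1-\eta)\Phi+\eta\Phi^*.\end{aligned}$$

**Part (b).** Apply Lemma 2.2 with base point $\mathbf W^*$ and $\mathbf W'=\mathbf W_t$. Eq. (7) gives $|\log a_i|\le h\|\mathbf v\|_\infty/q$, and eq. (11) bounds $\|\mathbf v\|_\infty$. Each weight involves at most two of these factors.

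**Part (c).** Suppose that $Z\le e^\zeta\Phi^*$ with $\zeta\ge0$. Then eq. (12) gives

$$Z^+\le e^{(1-\eta)\zeta}(Z^*)^\eta(\Phi^*+\theta Y^*)^{1-\eta}\le e^{(1-\eta)\zeta}\Phi^*,$$

where the last step uses the same mean inequality as part (a). Put $D=qd$ and $\zeta_t=(1-\eta)^tD$. Using $Y^+\le(hZ)^\eta Y^{1-\eta}$ and $\eta\zeta_t=\theta\zeta_{t+1}$, we obtain by induction

$$Z_t\le\Phi^*e^{\zeta_t},\qquad Y_t\le h\Phi^*e^{(1+\theta t)\zeta_t}.$$

We have $1+\theta t\le2(1+\theta)^{t/2}$ and $1+\theta=(1-\eta)^{-1}$. Consequently,

$$\Phi(\mathbf W_t)\le L\Phi^*\exp\big(2De^{-t/(2\kappa)}\big).\tag{14}$$

Let $K=d/\epsilon$, $\delta=q\epsilon=D/K$, and $t_1=\lceil2\kappa\log(4K)\rceil$. By eq. (14) and monotonicity,

$$\Delta(\mathbf W_{t_1})/\Phi^*\le\min\{e^D-1,\;Le^{\delta/2}\}\le LK(e^\delta-1).$$

For the last inequality, use $e^D-1\le2K\delta$ when $D\le1$. When $D>1$, use $K\delta>1$ and $\delta e^{\delta/2}\le e^\delta-1$.

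By part (a), another $\lceil\kappa\log(LK)\rceil$ updates give $\Phi\le e^\delta\Phi^*$, which is the required accuracy. Since $\kappa,L\ge2$, the total number of updates is at most $3\kappa\log(4LK)$. □

The remaining dependence on the weights can be removed. The initialization below adapts the path norms of Neyshabur et al. (2015b) to paths of unequal length.

**Corollary 2.6 (Weight-Independent Complexity).** *For $0<\epsilon\le1$, a rescaling whose norm is within a factor $e^\epsilon$ of the minimum can be computed in*
$$O\big(m\kappa\log(L\log(2n)/\epsilon)\big)$$
*operations. This also holds for $q=\infty$, with $\kappa=L$.*

*Proof.* Let $M_{i,k}$ be the sum of $\prod|W|^p$ over the $k$-edge paths from the inputs to unit $i$. The recursion $M_{i,k}=\sum_j|W_{ij}|^pM_{j,k-1}$ computes all these sums in $O(mL)$ operations. At the outputs they are invariant under rescaling. Put

$$\sigma=\max_{o\in\mathcal O,\;1\le k\le L}M_{o,k}^{1/(pk)}.$$

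Every row of $\mathbf W^*$ has $\ell_p$-norm at most $\|\mathbf W^*\|_{p,q}$. Running the recursion on $\mathbf W^*$ therefore shows that $\sigma\le\|\mathbf W^*\|_{p,q}$.

By Lemma 2.2, one forward pass rescales the network so that $\rho_i^r=2\sigma^p$ at every hidden unit. In this network, the walk from $o$ has $k$ edges with probability $M_{o,k}\,\rho_o^{-r}(2\sigma^p)^{1-k}$. These probabilities sum to one, so

$$\rho_o^r=\sum_{k\ge1}M_{o,k}(2\sigma^p)^{1-k}\le2\sigma^p.$$

Thus every row has $\ell_p$-norm at most $2\sigma$, and Theorem 2.1(c) applies with $d\le\log(2n)$.

For the max-norm, take $q=\max(p,2\log(n)/\epsilon)$ and accuracy $\epsilon/2$. The claim follows from $\|\cdot\|_{p,\infty}\le\|\cdot\|_{p,q}\le n^{1/q}\|\cdot\|_{p,\infty}$. □

### 2.6 Demonstration of the speed-up

Saul's updates use the factors $a_i=(\sum_j\rho_j\pi_{ji}/\rho_i)^{1/(4\max(p,q))}$. No sharper analysis of them can give Theorem 2.1(a).

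**Proposition 2.7 (Diffusive Slowdown).** *In the worst case, Saul's updates need $\Omega(L\kappa\log(1/\epsilon))$ iterations to shrink the excess by a factor $\epsilon$.*

*Proof.* Take a chain with $L$ edges, and let $z_k=\log\rho_k$ for $k=1,\dots,L$. The updates are exactly

$$z_k\leftarrow z_k+\frac{z_{k+1}-2z_k+z_{k-1}}{4R},\qquad z_0:=z_1,\quad z_{L+1}:=z_L.$$

The vector $z_k=\delta\cos(\pi(k-\tfrac12)/L)$ is multiplied at each step by $1-R^{-1}\sin^2(\pi/(2L))$. Its entries sum to zero, so $\Phi^*=L$ and the excess is $(\tfrac12+o(1))\sum_kz_k^2$ as $\delta\to0$. Hence $\Omega(RL^2\log(1/\epsilon))$ steps are needed. Finally, $RL\ge\kappa$. □

## 3 Lower bounds and acceleration

We now ask whether other updates could do better. Section 3.1 defines the competing algorithms. Section 3.2 treats arbitrary initial weights, and section 3.3 treats nearly balanced ones. Section 3.4 discusses related lower bounds.

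### 3.1 Pass algorithms

**Definition 3.1 (Pass algorithm).** *Initially each unit knows its own label and type, the labels of its neighbors, and the weights on its edges. All units share a random string and arbitrary advice, which may depend on the weighted network but not on its labeling. In a forward pass, the units act in topological order and send arbitrary messages along outgoing edges. A backward pass reverses the order and the edges. After the last pass, each hidden unit outputs its factor $a_i$.*

An iteration of Algorithm 1 or of Saul's algorithm takes two passes. The model also permits momentum. It even permits global quantities, such as line-search steps and conjugate-gradient coefficients: for a method that ignores labels, these can be supplied as advice.

Both lower bounds use layered networks of odd depth $L=2\ell+1\ge3$, assembled from chains. For each index $v$, a *lower chain* of $\ell$ edges leads from an input to a hidden unit $A_v$. An *upper chain* of $\ell$ edges leads from a hidden unit $B_v$ to an output. The chains are disjoint and are joined by *cross edges* $A_w\to B_v$. In one pass, information traverses at most one cross edge.

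The bounds are stated in terms of

$$\lambda=Lp/q.$$

We have $\lambda\ge\kappa$ when $p\ge q$, and $\lambda=\Theta(\kappa)$ for any fixed $p$ and $q$.

### 3.2 A barrier to global acceleration

Algorithm 1 halves the excess in at most $2\lceil\kappa\log2\rceil$ passes. This is nearly the best possible.

**Theorem 3.2 (Near-Optimality).** *Let $L\ge3$ be odd, and suppose that*
$$(t+2)\log\big(400(t+2)\big)\le\lambda/3.$$
*For every $t$-pass algorithm there is a layered network $\mathbf W_0$ of depth $L$ on which its output $\mathbf W'$ satisfies $\mathbb E\,\Delta(\mathbf W')>\tfrac12\Delta(\mathbf W_0)$.*

We use the cluster-tree graphs of Kuhn et al. (2016), in the form given by Coupette & Lenzen (2021, Theorem 3.1 and section 4). The *$k$-hop view* of a vertex is the rooted subgraph formed by the edges that have an endpoint at distance less than $k$ from it.

**Lemma 3.3 (Cluster Trees; Kuhn et al.).** *For integers $k\ge1$ and $\beta\ge2(k+1)$, there is a finite graph $G=(V,E)$, with all degrees between $1$ and $\beta^{k+1}$, and an independent set $C_0\subseteq V$ such that:*

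*(i) $|V\setminus C_0|\le(k+1)|V|/\beta$;*

*(ii) every $v\in C_0$ has a neighbor whose $k$-hop view is isomorphic to that of $v$.*

In that construction, the vertices are partitioned into a tree of clusters rooted at $C_0$. Each cluster has at most $k+1$ children, and each child is $\beta$ times smaller than its parent, which gives (i). The neighbor in (ii) is the one in the cluster called $C_1$.

*Proof of Theorem 3.2.* Take $k=t+1$ and $\beta=400(k+1)$ in the lemma, and let $N=|V|$. Give each vertex two chains with unit weights. For each ordered pair $(w,v)$ of adjacent vertices, add a cross edge $A_w\to B_v$ of weight $\omega=\beta^{-(k+1)/p}$. Every $\rho_i$ is then at most one, so

$$\Phi(\mathbf W_0)\le LN.\tag{15}$$

We first exhibit a good rescaling. Change all chain weights of $v$ to $20^{-1/q}$ if $v\in C_0$, and to $20^{1/q}$ otherwise. Each endpoint of a cross edge then contributes a factor $20^{\ell/q}$ to its weight if it belongs to $C_0$, and a factor $20^{-\ell/q}$ otherwise. Because $C_0$ is independent, no cross weight increases. Hence

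$$\Phi^*\le N+(L-1)N\Big(\frac1{20}+\frac{20}{400}\Big)\le0.4\,LN.\tag{16}$$

Next we bound what the algorithm achieves. Label the vertices by a uniformly random permutation, and label each unit by its layer and its vertex's label. Fix the shared random string. The advice is the same for every labeling. Write

$$x_v=q\log a_{A_v},\qquad y_v=q\log a_{B_v}$$

for the algorithm's outputs. After $t$ passes, $x_v$ is a function of the labeled $k$-hop view of $v$, and this function is the same for all vertices.

Let $v\in C_0$, and let $w$ be the neighbor in (ii). Then $x_v$ and $x_w$ have the same distribution, which is supported on finitely many values. Consider the $L$ non-input units in the two chains of $v$:

- the values $\rho_i'$ in the lower chain have product $e^{x_v}$;
- the value at $B_v$ is at least $\omega^qe^{y_v-x_w}$;
- the values after $B_v$ have product $e^{-y_v}$.

By the arithmetic–geometric mean inequality, their sum is at least $L\omega^{q/L}e^{(x_v-x_w)/L}$. By Jensen's inequality, its expectation is at least

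$$L\omega^{q/L}=L\beta^{-(k+1)/\lambda}\ge Le^{-1/3}.$$

Summing over $v\in C_0$ and using eqs. (15–16), we obtain

$$\mathbb E\,\Phi(\mathbf W')\ge\tfrac{399}{400}e^{-1/3}LN>0.7\,LN\ge\tfrac12\big(\Phi(\mathbf W_0)+\Phi^*\big).$$

The bound survives averaging over the random string. It therefore holds for at least one fixed labeling. □

### 3.3 Acceleration near the minimizer

Call $\mathbf W$ *nearly balanced* if

$$\Delta(\mathbf W)\le\frac{\rho^*_{\min}}{108\,\kappa^2}.$$

If $\mathbf W_0$ is not nearly balanced, Algorithm 1 makes it so within $\lceil\kappa\log(108\kappa^2\Delta(\mathbf W_0)/\rho^*_{\min})\rceil$ iterations. From then on, a faster rate is available.

**Theorem 3.4 (Optimal Local Rate).**

*(a) For $0<\epsilon<1$, there is a pass algorithm that takes any nearly balanced $\mathbf W_0$ to a matrix $\mathbf W'$ with $\Delta(\mathbf W')\le\epsilon\Delta(\mathbf W_0)$ in at most $2\lceil7\sqrt\kappa\rceil\lceil\log(1/\epsilon)\rceil+1$ passes.*

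*(b) Let $L\ge3$ be odd and $\lambda\ge4$. For every $t$-pass algorithm there is a nearly balanced layered network of depth $L$ on which*
$$\mathbb E\,\Delta(\mathbf W')\ge\tfrac12e^{-12(t+1)/\sqrt\lambda}\,\Delta(\mathbf W_0)>0.$$

*Proof of (a).* We first bound the Hessian. At any base point, the second derivative of eq. (10) in a direction $\mathbf v$ is

$$\sum_{i\in\mathcal H}\rho_iv_i^2+\sum_o\rho_o\Big[(\mathbb E_ov(\gamma))^2+r\operatorname{Var}_ov(\gamma)\Big].$$

The bracket is nonnegative and at most $R\,\mathbb E_ov(\gamma)^2\le Rh\,\mathbb E_o\sum_{i\in\gamma}v_i^2$. By eq. (6),

$$\operatorname{diag}(\rho_i)\preceq\nabla^2\Phi\preceq\operatorname{diag}\big(\rho_i+(\kappa-1)f_i\big).\tag{17}$$

Next we bound $f_i$, which is minus the $i$th partial derivative of the output term. Use $\mathbf W^*$ as the base point, with coordinates $u_i=\log(\rho_i/\rho_i^*)$. Then

$$\begin{aligned}f_i&=\sum_o\rho_o^*\big(\mathbb E_o^*e^{-ru(\gamma)}\big)^{\frac1r-1}\,\mathbb E_o^*\big[\mathbf 1_{i\in\gamma}e^{-ru(\gamma)}\big]\\&\le\rho_i^*\,e^{2(\kappa-1)\|\mathbf u\|_\infty}.\end{aligned}\tag{18}$$

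Here we used $|u(\gamma)|\le h\|\mathbf u\|_\infty$, $|1-r|+r\le2R$, and $f_i^*=\rho_i^*$.

Now take coordinates $\mathbf v$ based at $\mathbf W_0$, whose hidden values we denote by $\rho_i^0$. By eq. (11), the box $\|\mathbf v\|_\infty\le1/(6\kappa)$ contains the minimizer $\mathbf v^*$. Throughout this box, $\rho_i^0/2\le\rho_i\le2\rho_i^0$. Also $\|\mathbf u\|_\infty\le1/(3\kappa)$, so eq. (18) gives $f_i\le e^{2/3}\rho_i^0<2\rho_i^0$. By eq. (17), $\Phi$ is $\tfrac12$-strongly convex and $2\kappa$-smooth on the box in the norm $\|\mathbf v\|^2=\sum_i\rho_i^0v_i^2$.

We use a standard form of Nesterov's method (Lan, 2020, section 3.3). For a convex $\Lambda$-smooth function on a closed convex set, $k$ steps from $\mathbf v_0$ give error at most $2\Lambda\|\mathbf v_0-\mathbf v^*\|^2/k^2$. Each step uses one gradient at a feasible point, one projection, and convex combinations with predetermined coefficients.

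Here the gradient $\rho_i-f_i$ takes one forward and one backward pass, and the projection clips each coordinate separately. Strong convexity bounds $\|\mathbf v_0-\mathbf v^*\|^2$ by four times the excess at $\mathbf v_0$. Thus $k=\lceil7\sqrt\kappa\rceil$ steps multiply the excess by at most $16\kappa/k^2<1/e$. Run $\lceil\log(1/\epsilon)\rceil$ such rounds in the same box, restarting after each. A final forward pass recovers $\mathbf a$. □

*Proof of (b).* Index the chains by $j\in\mathbb Z_{2N}$. Add cross edges $A_j\to B_j$ and $A_{j+1}\to B_j$ of weight $2^{-1/p}$. Let $\mathbf s=\mathbf e_0-\mathbf e_N$. Give the edges of lower chain $j$ weight $e^{\delta s_j/(q\ell)}$, and give the edges of the upper chains weight one.

The networks for $\delta$ and $-\delta$ are isomorphic by rotation, so they receive the same advice. Let $J$ be the set of indices at cyclic distance greater than $t$ from both $0$ and $N$. For each fixed random string, the algorithm's outputs on the chains in $J$ are identical in the two networks.

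Fix $x_j=q\log a_{A_j}$ and minimize $\Phi$ over all other factors. The arithmetic–geometric mean inequality along each chain yields the convex function

$$\Psi_\delta(\mathbf x)=\ell\sum_je^{(x_j+\delta s_j)/\ell}+(\ell+1)\sum_j\Big(\frac{e^{-rx_j}+e^{-rx_{j+1}}}2\Big)^{\frac1{r(\ell+1)}}.$$

The initial objective equals $\Psi_\delta(\mathbf 0)$. Up to terms of third order in $(\mathbf x,\delta)$,

$$\Psi_\delta(\mathbf x)-\Psi_\delta(\mathbf 0)=\frac\delta\ell\,\mathbf s^\top\mathbf x+\frac12\mathbf x^\top\mathbf H\mathbf x,$$

where $\mathbf x^\top\mathbf H\mathbf x=\mu\sum_jx_j^2+c\sum_j(x_j-x_{j+1})^2$ and

$$\mu=\frac1\ell+\frac1{\ell+1}\le\frac9{2L},\qquad c=\frac14\Big(r-\frac1{\ell+1}\Big)\ge\frac{\lambda}{8L}.\tag{19}$$

Let $\mathbf g=\mathbf H^{-1}\mathbf s$, so that $g_N=-g_0$ by symmetry. Fix $N$ and let $\delta\downarrow0$. By the implicit function theorem, the minimizers of $\Psi_{\pm\delta}$ are $\mathbf x^\pm=\mp\delta\mathbf g/\ell+O(\delta^2)$. Both initial excesses equal $\delta^2g_0/\ell^2+O(\delta^3)$. In particular, both networks are nearly balanced for small $\delta$.

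Within Euclidean distance $\sqrt\delta$ of $\mathbf x^\pm$, the Hessian of $\Psi_{\pm\delta}$ is at least $(\mu-o(1))\mathbf I$. By convexity, any output $\mathbf x$ therefore has excess at least

$$\big(\tfrac\mu2-o(1)\big)\min\{\|\mathbf x-\mathbf x^\pm\|_2^2,\;\delta\}.$$

The two outputs agree on $J$. Their squared distances from the respective minimizers thus sum to at least $(2-o(1))(\delta/\ell)^2\sum_{j\in J}g_j^2$. These estimates are uniform in the random string. So for at least one of the two networks,

$$\frac{\mathbb E\,\Delta(\mathbf W')}{\Delta(\mathbf W_0)}\ge\frac{\mu}{2g_0}\sum_{j\in J}g_j^2-o(1).\tag{20}$$

It remains to evaluate $\mathbf g$. Let $z\in(0,1)$ solve $c(1-z)^2=\mu z$. Then $g_{\pm j}=C_N(z^j-z^{N-j})$ for $0\le j\le N$. The equation $(\mathbf H\mathbf g)_0=1$ shows that $\mu C_N\to(1-z)/(1+z)$ as $N\to\infty$. Summing the four geometric tails in $J$, we find that the main term in eq. (20) tends to

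$$\frac{2z^{2t+2}}{(1+z)^2}>\frac12z^{2t+2}.$$

Finally, eq. (19) gives $\log^2z\le(1-z)^2/z=\mu/c\le36/\lambda$. Choosing $N$ large and then $\delta$ small proves the claim. □

### 3.4 Other related work

Kuhn et al. (2016) built their graphs to prove lower bounds for distributed vertex cover. The indistinguishability of views is entirely their result. Our contribution in Theorem 3.2 is the reduction, in which long chains turn a degree $D$ into a loss of only $D^{1/\lambda}$ in the objective. Dragomir et al. (2022) prove a different barrier to acceleration, for Bregman methods on general relatively smooth functions. Theorem 3.2 concerns the specific objective in eq. (1). The proof of Theorem 3.4(b) follows the classical idea of using a tridiagonal quadratic to limit the spread of information (Nesterov, 2004), here realized as the local form of a balancing problem.

## 4 Discussion

Minimum-norm gauge fixing admits monotone, parameter-free updates whose global rate depends only on the depth and on $p/q$. For fixed $p$ and $q$, the number of passes needed to halve the excess lies between $\Omega(L/\log L)$ and $O(L)$. Near the minimizer, each digit of accuracy costs $\Theta(\sqrt L)$ passes.

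The gain over Saul's updates is in total work. Those updates act on all layers simultaneously, whereas each of our passes visits the layers in order, as backpropagation does. We have not studied rounding errors or the effect of the new updates on training.

Three questions remain. The first is whether the factor $\log L$ between the global bounds can be removed. The second concerns $q/p$ growing with the depth, where our lower bounds weaken. The third concerns width: the networks in Theorem 3.2 are at least exponentially wide in the number of passes, so a global bound of $\sqrt\kappa$ times a power of $\log n$ is not excluded.
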